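\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde x}
\newcommand{\cO}{{\cal O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Divergence of the Average Curvature Accelerated Composite\\ Gradient Method on Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AC-ACG method of Liang and Monteiro never rejects a step. Its inverse stepsize is the larger of $1/\alpha$ times the average observed curvature and $\gamma$ times a Lipschitz constant of the gradient. Its analysis assumes a bounded domain. This paper shows that the assumption cannot be dropped, even for convex problems. For every $\alpha\in(0,1]$ and every $\gamma<3/4$, we construct a smooth coercive convex function of two variables on which the residuals grow exponentially. For unconstrained convex problems the constant $3/4$ is sharp. For $\gamma\le 1/100$, which includes the values used in the original experiments, we also show that failure is typical on a one-dimensional quadratic penalty function. From a set of negative starting points of density one, the method never stops and is unbounded, although only $\cO(\log k)$ of its first $k$ observed curvatures are nonzero. On an unconstrained convex problem, failure is impossible with $o(\log k)$ underestimated curvatures.
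\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the smooth composite optimization problem
\begin{equation}\label{eq:prob}
\min\{f(z)+h(z): z\in\R^d\},
\end{equation}
where $\nabla f$ is $M$-Lipschitz continuous and $h$ is proper, closed and convex. The average curvature accelerated composite gradient (AC-ACG) method of Liang and Monteiro \cite{LM} solves \eqref{eq:prob} with stepsizes $1/M_k$ given by
\begin{equation}\label{eq:M}
M_{k+1}=\max\Big\{\gamma M,\ \frac{1}{\alpha(k+1)}\sum_{j=0}^{k}C_j\Big\},
\end{equation}
where $C_j$ is the curvature of $f$ observed in iteration $j$. Iteration $k$ is called \emph{bad} if $C_k>0.9M_k$. A bad iteration is not repeated with a smaller stepsize.

For $\gamma\in(0,1)$ and a specific $\alpha=\Theta(\gamma)$, it is proved in \cite{LM} that at most a third of the first $k\ge12$ iterations are bad, and that the stationarity residuals $v_i$ satisfy
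\begin{equation}\label{eq:LM}
\min_{1\le i\le k}\|v_i\|^2=\cO\Big(\frac{M_k^2D^2}{\gamma k^2}+\frac{\theta_k\bar mM_kD^2}{k}\Big).
\end{equation}
Here $D$ is the diameter of the domain of $h$, $\bar m$ is the weak convexity modulus of $f$, and $\theta_k=\max_{i\le k}M_k/M_i$. The diameter enters for two reasons. In the second term it pays for nonconvexity, as in \cite{GL}. In the first term it pays for the bad iterations, and this term remains when $f$ is convex. The experiments of \cite{LM} include two problems with $D=\infty$, and that paper closes by asking for a variant whose guarantee does not need $D<\infty$.

We show that a better analysis of AC-ACG cannot supply such a guarantee, and that neither can a more cautious choice of $\alpha$. Our results are for convex $f$ and any $\alpha\in(0,1]$.
\begin{itemize}
\item[i)] If $\gamma<3/4$, then AC-ACG diverges exponentially on an unconstrained problem in $\R^2$. If $\gamma\ge3/4$, it solves every unconstrained problem that has a minimizer (Theorem~\ref{thm:sharp}). Thus the method is safe on this class exactly when its stepsizes are capped at $4/(3M)$.
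\item[ii)] If $\gamma\le1/100$, then AC-ACG fails on an explicit function of one variable from a set of negative starting points of density one, while the average curvature tends to zero (Theorem~\ref{thm:typical}). Only $\cO(\log k)$ iterations are bad, which is the least possible order (Proposition~\ref{prop:log}).
\item[iii)] On bounded domains with $\gamma<3/4$, the diameter in \eqref{eq:LM} cannot be replaced by any function of the initial distance to the solution set and the initial optimality gap (Corollary~\ref{cor:D}).
\end{itemize}

{\bf Related works.}
The closest papers are \cite{LM} and its sequel \cite{LM2} on a FISTA-type variant, which also assumes a compact domain. We know of no earlier divergence example for rule \eqref{eq:M}. An unaccelerated method that accepts every step and uses the \emph{maximum} observed curvature is analyzed on bounded domains in \cite{LLX}. Yagishita and Ito \cite{YI} dispense with boundedness for a slightly more cautious version of it. Our results show that the corresponding extension of \cite{LM} is false. Section~\ref{sec:comparison} discusses other stepsize rules and the sources of our techniques.

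{\bf Definitions and notations.}
The norm is Euclidean, $u_+:=\max\{u,0\}$, and $|I|$ is the Lebesgue measure of $I\subset\R$. For $y\ne x$, let
\[
{\cal C}(y;x):=\frac{2[f(y)-f(x)-\inner{\nabla f(x)}{y-x}]}{\|y-x\|^2},\qquad
{\cal L}(y;x):=\frac{\|\nabla f(y)-\nabla f(x)\|}{\|y-x\|}.
\]

{\bf Organization of the paper.}
Section~\ref{sec:main} recalls the method and states the results, and Section~\ref{sec:comparison} relates them to other work. Sections~\ref{sec:sharp} and~\ref{sec:typical} prove the two theorems. Section~\ref{sec:conclusion} lists open questions. The appendix proves Proposition~\ref{prop:log}.

\section{The AC-ACG method on an unbounded domain}\label{sec:main}

This section specializes AC-ACG to unconstrained problems and states the main results. Except in Corollary~\ref{cor:D} and the remark after it, we assume:
\begin{itemize}
\item[(B1)] $h=0$;
\item[(B2)] $f:\R^d\to\R$ is convex and $\nabla f$ is $M$-Lipschitz continuous;
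\item[(B3)] $f$ attains its minimum value $f_*$.
\end{itemize}
We write $x_*$ for the minimizer nearest to the starting point $y_0$, and set $d_0:=\|y_0-x_*\|$.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

AC-ACG for $h=0$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given $\alpha,\gamma\in(0,1]$, $\hat\rho>0$ and $y_0$, put $A_0=0$, $x_0=y_0$, $M_0=\gamma M$ and $k=0$;
\item[1.] compute
\[
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\qquad A_{k+1}=A_k+a_k,\qquad \tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}};
\]
\item[2.] compute
\[
x_{k+1}=x_k-a_k\nabla f(\tx_k),\qquad y_{k+1}=\tx_k-\frac{\nabla f(\tx_k)}{M_k},\qquad v_{k+1}=\nabla f(y_{k+1});
\]
\item[3.] stop if $\|v_{k+1}\|\le\hat\rho$; otherwise put $C_k=\max\{{\cal C}(y_{k+1};\tx_k),{\cal L}(y_{k+1};\tx_k)\}$, obtain $M_{k+1}$ from \eqref{eq:M}, increase $k$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

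Three comments relate this description to \cite{LM}. First, steps 1 and 2 give
\begin{equation}\label{eq:id}
A_{k+1}=M_ka_k^2,\qquad A_{k+1}y_{k+1}=A_ky_k+a_kx_{k+1}.
\end{equation}
Hence the good and bad updates of \cite{LM} coincide when $h=0$, and $y_k$ and $\tx_k$ are convex combinations of $x_0,\dots,x_k$. Second, $\alpha$ is a free parameter here, so both the theoretical method and the variant ACT of \cite{LM} are covered. Third, the variant AC of \cite{LM} uses $C_k={\cal C}(y_{k+1};\tx_k)_+$. All our statements and proofs hold for this choice of $C_k$ as well.

The first result determines the parameters for which the method is safe.

\begin{theorem}\label{thm:sharp}
Let $\alpha,\gamma\in(0,1]$ and $M,\hat\rho>0$.
\begin{itemize}
\item[(a)] If $\gamma<3/4$, there are a coercive $f:\R^2\to\R$ satisfying (B2), a point $y_0$ and a scalar $q>1$ such that AC-ACG never stops and $\|v_k\|\ge\hat\rho\,q^k$ for all $k\ge1$.
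\item[(b)] If $\gamma\ge3/4$, then under (B1)--(B3) every iterate with $k\ge1$ satisfies
\[
\frac{\|v_k\|^2}{2M}\le f(y_k)-f_*\le\frac{d_0^2}{2A_k}\le\frac{2Md_0^2}{\alpha k^2}.
\]
\end{itemize}
\end{theorem}

The function in (a) is tailored to one trajectory. The second result shows that for small $\gamma$ no tailoring is needed. It uses the quadratic penalty function of the linear program $\max\{pz:z\le0\}$.

\begin{theorem}\label{thm:typical}
Let $\alpha\in(0,1]$, $0<\gamma\le1/100$, $p>\hat\rho$ and
\[
f(z)=\frac M2z_+^2-pz,\qquad z\in\R.
\]
There is a set $E\subset(-\infty,0]$ with $|E\cap[-R,0]|=\cO(R^{3/4})$ as $R\to\infty$ such that, for every $y_0\in(-\infty,0]\setminus E$:
\begin{itemize}
\item[(a)] $|v_k|=p$ for all $k\ge1$, so AC-ACG never stops, and $\limsup_k f(y_k)=\infty$;
\item[(b)] $M_k=\gamma M$ for all $k\ge1$, and only $\cO(\log k)$ of $C_0,\dots,C_k$ are nonzero;
\item[(c)] $|x_k|\le\max\{|y_0|,\,pk^2/(\gamma^2M)\}$ for all $k\ge0$.
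\end{itemize}
The same is true if step 0 uses any $M_0\ge\gamma M$.
\end{theorem}

The experiments in \cite{LM} use $\alpha\le1$, $\gamma\in\{0.01,\,0.002,\,10^{-6}\}$ and $M_0\ge\gamma M$, so Theorem~\ref{thm:typical} applies to all of those settings. Moreover, the failure occurs with $M_k\equiv\gamma M$, which is the most favorable case of \eqref{eq:LM}. The count in (b) cannot be lowered.

\begin{proposition}\label{prop:log}
If (B1)--(B3) hold and AC-ACG never stops, then the number of bad iterations among the first $k$ is $\Omega(\log k)$ as $k\to\infty$.
\end{proposition}

The examples also limit what can be proved on bounded domains.

\begin{corollary}\label{cor:D}
Fix $f$ and $y_0$ as in Theorem~\ref{thm:sharp}(a) or Theorem~\ref{thm:typical}. Let $h$ be the indicator function of the ball of diameter $D\ge2\|y_0\|$ centered at the origin. Then the number of iterations that the composite AC-ACG method of \cite{LM} performs on \eqref{eq:prob} tends to infinity with $D$. In the second case it is at least $\lfloor\gamma\sqrt{MD/(2p)}\rfloor$.
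\end{corollary}
\begin{proof}
If the unconstrained iterates $x_0,\dots,x_k$ lie in the ball, then so do $y_0,\dots,y_k$ by \eqref{eq:id}. No projection is then active in the first $k$ iterations, and the two runs agree. The explicit bound follows from Theorem~\ref{thm:typical}(c).
\end{proof}

For large $D$, the initial distance and the initial gap in Corollary~\ref{cor:D} do not depend on $D$. This proves claim iii) of the Introduction. Paper \cite{LM} formally requires $f$ to be nonconvex. To meet that requirement, add a variable $u$, started at $0$, and a term $\epsilon(1-\cos u)$ with $0<\epsilon\le M$. The runs do not change.

\section{Comparison with other stepsize rules and counterexamples}\label{sec:comparison}

This section explains why the failure is caused by averaging, and credits the ideas used in the proofs.

\subsection{Other stepsize rules}

On convex problems, Nesterov's method needs no bounded domain if it uses the stepsize $1/M$ or backtracking \cite{Nes,BT}. There are also accelerated methods without line search that converge on $\R^d$ \cite{LL,SM}. They restrict each stepsize by the latest observed curvature, and their recursions differ from steps 1 and 2.

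It is well known that, with a constant stepsize and momentum tending to one, Nesterov's method becomes unstable on quadratics beyond the stepsize $4/(3M)$ (see, e.g., \cite{Coh}). This explains the value $3/4$, but it does not give Theorem~\ref{thm:sharp}(a). Rule \eqref{eq:M} detects such an instability and suppresses it. For instance, on $Mz^2/2$ it gives $M_k\ge M$ for all $k\ge1$. Our examples must defeat this feedback however small $\alpha$ is.

Replacing the mean in \eqref{eq:M} by the power mean of a finite order $r\ge1$ does not help. The proof of Theorem~\ref{thm:typical} still applies, with $50(4/\alpha)^r$ in place of $200/\alpha$ in \eqref{eq:Lambda}. The maximum ($r=\infty$) behaves differently. For $\alpha<0.9$, each bad iteration then raises $M_k$ permanently by a factor of at least $0.9/\alpha$. So there are finitely many bad iterations, and the argument in the appendix shows that the method stops.

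\subsection{Other counterexamples and techniques}

Cycles of the heavy-ball method on convex functions are constructed in \cite{LRP,GTD}. Attia and Koren \cite{AK} build a convex function along a trajectory of Nesterov's method to prove exponential sensitivity to the starting point. A tilted wall is used in \cite{NNT} to create sideways velocity in the continuous-time Nesterov flow. Section~\ref{sec:sharp} uses both devices, but in \cite{AK,NNT} they do not prevent the function values from converging.

Lemma~\ref{lem:decay} uses the classical stability argument for slowly varying systems \cite{Des}. The mechanism behind Theorem~\ref{thm:typical} resembles Fermi acceleration of a bouncing ball, and its proof adapts invariant cones and growth lemmas from the theory of billiards \cite{CM}. Theorem~\ref{thm:sharp}(b) is included only to show sharpness. Its potential function is of the kind used for the optimized gradient method \cite{KF,PPR}.

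\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Replacing $(f,M,y_0)$ by $(\lambda\nu^2f(\cdot/\nu),\lambda M,\nu y_0)$ multiplies the iterates by $\nu$, the curvatures by $\lambda$ and the residuals by $\lambda\nu$. We may therefore normalize $M$ and $\hat\rho$ freely. From now on, constants hidden in $\cO$, $\Omega$ and $\Theta$ depend only on $\alpha$ and $\gamma$ unless stated otherwise.

The first lemma says that the coefficients of the method vary slowly.

\begin{lemma}\label{lem:basic}
Under (B1) and (B2):
\begin{itemize}
\item[(a)] $\gamma M\le M_k\le M/\alpha$, $\ M_{k+1}\ge M_k/2$ and $|M_{k+1}-M_k|\le M/(\alpha(k+1))$;
\item[(b)] $\alpha k^2/(4M)\le A_k\le k^2/(\gamma M)$;
\item[(c)] for $k\ge1$, $\ \tx_k=y_k+\beta_k(y_k-y_{k-1})$ with $0\le\beta_k\le\sqrt2$ and $\beta_k=1+\cO(1/k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:M} and $0\le C_j\le M$. By \eqref{eq:id}, the difference $\sqrt{A_{k+1}}-\sqrt{A_k}=a_k/(\sqrt{A_{k+1}}+\sqrt{A_k})$ lies between $1/(2\sqrt{M_k})$ and $1/\sqrt{M_k}$. This gives (b), and also $A_{k+1}/A_k=1+\cO(1/k)$. Finally, \eqref{eq:id} yields the identity in (c) with
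\[
\beta_k=\frac{a_kA_{k-1}}{a_{k-1}A_{k+1}}=\frac{A_{k-1}}{\sqrt{A_kA_{k+1}}}\sqrt{\frac{M_{k-1}}{M_k}},
\]
and the bounds on $\beta_k$ follow from (a).
\end{proof}

\subsection{A family of valleys}

The function for part (a) is a valley in the $(s,t)$-plane that rises in the $t$ direction. The run repeats the following cycle. While $M_k=\gamma M$, an oscillation across the valley grows exponentially, and slanted walls turn part of it into uphill velocity. The average curvature then rises and damps the oscillation, but the velocity remains. We next cancel what is left of the oscillation. The method coasts uphill and observes zero curvature until $M_k=\gamma M$ again.

Normalize $\gamma M=1$ and $\hat\rho=1/4$, so that $M>4/3$. We ignore the stopping test for now and check at the end that it is never met. Fix $\ell$ with $4/3<\ell<\min\{M,3/2\}$, and let
\[
B(\kappa,\beta):=\begin{pmatrix}(1-\kappa)(1+\beta)&-(1-\kappa)\beta\\1&0\end{pmatrix}.
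\]
The characteristic polynomial of $B(\kappa,1)$ is $z^2-2(1-\kappa)z+(1-\kappa)$, and its roots lie in the open unit disc for $0<\kappa<4/3$. By compactness there is an integer $N$ with $\|B(\kappa,1)^N\|_\infty\le1/4$ for all $\kappa\in[\alpha/2,5/4]$. By uniform continuity there is $\varepsilon>0$ such that, for all these $\kappa$,
\begin{equation}\label{eq:contract}
\|B(\kappa_N,\beta_N')\cdots B(\kappa_1,\beta_1')\|_\infty\le\tfrac12
\quad\text{if } |\kappa_j-\kappa|\le\varepsilon \text{ and } |\beta_j'-1|\le\varepsilon \text{ for all } j.
\end{equation}
Put $\mu:=\min\{1/100,\ \varepsilon/4,\ (M-\ell)/3\}$ and
\[
f^0(s,t):=\frac\ell2s^2+t+\frac\mu2\big[(s-t)_+^2+(-s-t)_+^2\big].
\]
The function $f^0$ is convex and coercive, and its last term has a $2\mu$-Lipschitz gradient.

For $w>0$, let $H_w$ be defined by $H_w(0)=0$ and $H_w'(u)=\min\{u_+/w,1\}$. A \emph{ramp} is a function $bH_w(t+\sigma s-\tau)$ with $b>0$ and $|\sigma|\le1$. It is convex and nonnegative, and its gradient is $(2b/w)$-Lipschitz. We call $f$ \emph{admissible} if it is the sum of $f^0$ and finitely many ramps with $\sum_i2b_i/w_i\le\mu$. Its \emph{slope}, \emph{floor} and \emph{threshold} are, respectively,
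\[
G:=1+\sum_ib_i,\qquad \bar s:=-\frac1\ell\sum_i\sigma_ib_i,\qquad T:=\max\big(\{0\}\cup\{\tau_i+w_i\}_i\big).
\]
Note that $|\bar s|\le G$.

\begin{lemma}\label{lem:valley}
Let $f$ be admissible.
\begin{itemize}
\item[(a)] The function $f-\ell s^2/2$ is convex with a $3\mu$-Lipschitz gradient. Hence (B2) holds, $C_k\le2$ and $1\le M_k\le2/\alpha$.
\item[(b)] If $t-|s|\ge T$, then $\nabla f(s,t)=(\ell(s-\bar s),G)$.
\item[(c)] If $t\ge T+|\bar s|$, then $\partial_sf=\ell'(s-\bar s)$ for some $\ell'\in[\ell,\ell+3\mu]$. Moreover, $|\partial_tf-G|\le3\mu|s-\bar s|$ and $\|\nabla f\|\ge G/2$.
\item[(d)] If $t\ge0$, then $1\le\partial_tf+\mu(|s|-t)_+\le G$ and $|\partial_sf|\le2|s|+G$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a), (b) and (d) follow directly from the definitions. The first two claims of (c) follow from (a) by comparing with $\nabla f(\bar s,t)=(0,G)$. For the last one, either $3\mu|s-\bar s|\le G/2$ and then $\partial_tf\ge G/2$, or else $|\partial_sf|\ge\ell G/(6\mu)\ge G/2$.
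\end{proof}

For a run on an admissible $f$, write $y_k=(s_k,t_k)$ and $\tx_k=(\tilde s_k,\tilde t_k)$, and let
\[
r_k:=s_k-\bar s,\qquad \tilde r_k:=\tilde s_k-\bar s,\qquad R_k:=\max\{|r_k|,|r_{k-1}|\}.
\]
Call iteration $k\ge1$ \emph{regular} if $\tilde t_k\ge T+|\bar s|$. By Lemma~\ref{lem:valley}(c), a regular iteration satisfies
\begin{equation}\label{eq:rec}
\tilde r_k=(1+\beta_k)r_k-\beta_kr_{k-1},\qquad r_{k+1}=\Big(1-\frac{\ell_k}{M_k}\Big)\tilde r_k,\qquad \ell_k\in[\ell,\ell+3\mu].
\end{equation}
In particular, $|r_{k+1}|\le|\tilde r_k|$ and $R_{k+1}\le4R_k$.

In the rest of this section, ``large'' means larger than a constant that does not depend on the admissible function. The next result shows that the average reacts too late to prevent exponential growth.

\begin{lemma}\label{lem:growth}
There is $c\in(0,1]$ with the following property for all large $n$. If iterations $n,\dots,2n-1$ are regular, $r_n=r_{n-1}=1$ and $\sum_{j<n}C_j\le\alpha n/2$, then $|s_k|\ge e^{2cn}$ for some $k\le2n$.
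\end{lemma}
\begin{proof}
Fix $\theta$ with $1<\theta<3(\ell-1)$, and let $n':=n+\lfloor\alpha n/4\rfloor$. For $n\le k\le n'$ we have $\sum_{j<k}C_j\le\alpha n$, and hence $M_k=1$. By \eqref{eq:rec}, $r_{n+1}\le-1/3$. The signs of $r_k$ then alternate, and for $n<k<n'$ and large $n$,
\[
|r_{k+1}|\ge(\ell-1)(1+2\beta_k)\min\{|r_k|,|r_{k-1}|\}\ge\theta\min\{|r_k|,|r_{k-1}|\}.
\]
Thus $|s_{n'}-s_{n'-1}|\ge|r_{n'}|\ge\frac13\theta^{\lfloor(n'-n)/2\rfloor}$, and $c=(\alpha\log\theta)/20$ works.
\end{proof}

The average does, however, stop the oscillation within a proportional number of iterations. Let $Q_1:=10+23N$.

\begin{lemma}\label{lem:decay}
Let $m$ be large. If iterations $m,\dots,Q_1m$ are regular and $R_m\le20^m$, then $R_k\le100G$ for some $k\in[m,Q_1m]$.
\end{lemma}
\begin{proof}
Suppose that $R_k>100G$ throughout $[m,Q_1m]$. Since $m$ is large, $\beta_k\ge1/2$ there. Call $j$ \emph{loud} if $|\tilde r_j|>10G$. For such $j$, Lemma~\ref{lem:valley}(c) gives $|\partial_tf(\tx_j)|\le0.13|\tilde r_j|\le0.1|\partial_sf(\tx_j)|$. The step $y_{j+1}-\tx_j$ is parallel to $\nabla f(\tx_j)$, so Lemma~\ref{lem:valley}(a) yields
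\[
C_j\ge{\cal C}(y_{j+1};\tx_j)\ge\ell\,\frac{(\partial_sf(\tx_j))^2}{\|\nabla f(\tx_j)\|^2}\ge0.95\ell.
\]

We claim that in any block of consecutive indices of $[m,Q_1m]$ on which $M_j\le\ell$, all indices but at most one are loud. Let $i$ be the first index of the block that is not loud, so that $|r_{i+1}|\le10G$. Consider the later indices of the block.
\begin{itemize}
\item Since $R_{i+1}>100G$, we have $|r_i|>100G$. So $i+1$ is loud by \eqref{eq:rec}.
\item Since $R_{i+2}>100G$, we have $|r_{i+2}|>100G$. So $\tilde r_{i+2}$ has the sign of $r_{i+2}$ and a larger modulus. Thus $i+2$ is loud and $r_{i+3}r_{i+2}\le0$.
\item If $r_jr_{j-1}\le0$, then $|\tilde r_j|\ge R_j/2$ and $\tilde r_jr_j\ge0$. Thus $j$ is loud and $r_{j+1}r_j\le0$.
\end{itemize}
The claim follows by induction.

Now let $10m\le k\le Q_1m$. If $M_j\le\ell$ for all $j\in[m,k-1]$, the claim gives $\sum_{j<k}C_j\ge0.95\ell(k-m-1)$. Otherwise, let $i$ be the last index in $[m,k-1]$ with $M_i>\ell$. Then $\sum_{j<i}C_j>\alpha\ell i$ by \eqref{eq:M}, and the claim gives $\sum_{j<k}C_j\ge0.95\alpha\ell(k-2)$. As $\alpha\le1$, in both cases
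\[
M_k\ge0.95\,\ell\,\frac{k-m-1}{k}\ge0.8\ell .
\]
Therefore $\kappa:=\ell/M_k\in[\alpha/2,5/4]$. If $k+N\le Q_1m$ and $k\le j<k+N$, Lemma~\ref{lem:basic} gives $|\ell_j/M_j-\kappa|\le3\mu+\cO(1/m)\le\varepsilon$ and $|\beta_j-1|\le\varepsilon$. Hence $R_{k+N}\le R_k/2$ by \eqref{eq:contract} and \eqref{eq:rec}. Since $R_{10m}\le4^{9m}20^m\le2^{23m}$, we obtain $R_{Q_1m}\le1$, a contradiction.
\end{proof}

The points \emph{visited before iteration $k$} are $\tx_0,\dots,\tx_{k-1}$ and $y_0,\dots,y_k$. The values of $f$ and $\nabla f$ at these points determine $M_k$ and $\tx_k$. Let $S_k$ be the largest value of $|s|$ among them, and put
\[
\delta_k:=\tilde t_k-t_k,\qquad W_j:=\mu(|\tilde s_j|-\tilde t_j)_+ .
\]
The next lemma shows that the uphill velocity retains the largest past oscillation, up to a polynomial factor.

\begin{lemma}\label{lem:stride}
There are constants $c_1,c_2>0$ such that, if $k\ge2$, $t_0=0$, $W_0\le3W_1$ and $\tilde t_j\ge0$ for all $j<k$, then $\delta_k\ge c_1S_k/k^4-c_2kG$.
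\end{lemma}
\begin{proof}
By \eqref{eq:id}, $A_{j+1}(x_{j+1}-y_{j+1})=A_j(x_j-y_j)-A_ja_j\nabla f(\tx_j)$. Hence
\[
\delta_k=-\frac{a_k}{A_kA_{k+1}}\sum_{j=1}^{k-1}A_ja_j\,\partial_tf(\tx_j).
\]
Let $P:=\sum_{j=1}^{k-1}W_j$. We have $A_j=\Theta(j^2)$ and $a_j=\Theta(j)$ for $j\ge1$, and $W_j-G\le-\partial_tf(\tx_j)\le W_j$ by Lemma~\ref{lem:valley}(d). It follows that $\delta_k\ge\Omega(P/k^3)-\cO(kG)$.

For $j<k$, the second coordinate of $x_j$ is at most $\sum_{i<j}a_iW_i=\cO(kP)$. The same bound holds for $\tilde t_j$, by convexity. Thus $|\tilde s_j|\le\tilde t_j+W_j/\mu=\cO(kP)$. Also $|s_{j+1}|\le3|\tilde s_j|+G$ by Lemma~\ref{lem:valley}(d). So $S_k=\cO(kP+G)$, and the lemma follows.
\end{proof}

\subsection{The construction}

Fix an even integer $Q\ge16Q_1/\alpha$. Let $m_0$ be a large integer, $m_i:=Q^im_0$ and $y_0:=(e^{m_0},0)$. For $m\ge m_0$ and $2\le k\le Qm$, we say that an admissible $f$ is \emph{$m$-ready at $k$} if the run from $y_0$ satisfies:
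\begin{itemize}
\item[(R1)] $G\le4e^{cm/2}$, $S_k\ge e^{cm}$ and $W_0\le3W_1$;
\item[(R2)] every point visited before iteration $k$ has its second coordinate in $[0,t_k+G]$;
\item[(R3)] $T\le t_k+\delta_k/2$.
\end{itemize}
Since $m_0$ is large, (R1), (R2) and Lemma~\ref{lem:stride} imply
\begin{equation}\label{eq:fast}
\delta_k\ge S_k/m^5\ge e^{cm}/m^5\ge8G.
\end{equation}
The following result shows that readiness persists, and that it lets us move the floor without changing the past.

\begin{lemma}\label{lem:steer}
Let $f$ be $m$-ready at $k<Qm$.
\begin{itemize}
\item[(a)] Iteration $k$ is regular, $t_{k+1}\ge T+|\bar s|$, $\|v_{k+1}\|\ge G/2$, and $f$ is $m$-ready at $k+1$.
\item[(b)] Suppose that $G\le3e^{cm/2}$ and $|\bar s'-\bar s|\le e^{cm/3}$. Then there is a ramp with $b=e^{cm/2}$ and $2b/w\le8m^5e^{-cm/2}$ that vanishes, together with its gradient, at all points visited before iteration $k$, and whose addition moves the floor to $\bar s'$. The new function, if admissible, is $m$-ready at $k$.
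\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:valley}(d), \eqref{eq:fast} and (R3),
\[
t_{k+1}\ge\tilde t_k-G\ge t_k+\delta_k/2+G\ge T+|\bar s|.
\]
With Lemma~\ref{lem:valley}(c), this proves the first three claims. It also gives (R2) at $k+1$, and (R1) is inherited. Then $\delta_{k+1}>0$ by \eqref{eq:fast}, so (R3) holds at $k+1$.

(b) Take $w=\delta_k/4$, $\tau=t_k+w$ and $\sigma=\ell(\bar s-\bar s')/b$. Then $|\sigma|\le2e^{-cm/6}\le1$, the new floor is $\bar s'$, and the bound on $2b/w$ follows from \eqref{eq:fast}. At a visited point, (R2) and \eqref{eq:fast} give
\[
t+\sigma s\le t_k+G+2e^{-cm/6}m^5\delta_k\le t_k+\delta_k/4=\tau .
\]
So the ramp and its gradient vanish there. The visited points, $M_k$ and $\tx_k$ are therefore unchanged. Conditions (R1) and (R2) persist, and so does (R3) because $\tau+w=t_k+\delta_k/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:sharp}(a):}
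For each $m=m_i$ we will add three ramps by Lemma~\ref{lem:steer}(b). Take $m_0$ so large that $24\sum_im_i^5e^{-cm_i/2}\le\mu$. Then all functions that arise are admissible. We maintain the following invariant for $m=m_0,m_1,\dots$:
\begin{equation}\label{eq:inv}
\text{the current function is $m$-ready at $m$},\qquad G\le e^{cm/4},\qquad R_m\le20^m .
\end{equation}

Begin with $f^0$, for which $G=1$ and $\bar s=T=0$. Direct computation gives
\[
\tx_1=y_1=\big(-(\ell+\mu-1)s_0,\ \mu s_0-1\big),\qquad t_2\ge t_1-1\ge0 .
\]
Hence $W_1\ge\mu(\ell-1)s_0\ge W_0/3$, and $f^0$ is $m_0$-ready at $2$. By Lemma~\ref{lem:steer}(a) it is $m_0$-ready at $m_0$, and $R_{m_0}\le4^{m_0}e^{m_0}$. This proves \eqref{eq:inv} for $m_0$.

Assume now that \eqref{eq:inv} holds for $m$. Lemma~\ref{lem:steer}(a) keeps the iterations regular and the current function ready during the following three steps.

\emph{Damping.} By Lemma~\ref{lem:decay} there is $k\in[m,Q_1m]$ with $R_k\le100G$. Thus $\bar s$, $s_k$ and $\tilde s_k$ are all $\cO(e^{cm/4})$.

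\emph{Cancellation.} At iteration $k$, move the floor to $\tilde s_k-M_k(\tilde s_k-s_k)/\ell$. Since $|\tilde s_k|\le\delta_k/2$, condition (R3) shows that Lemma~\ref{lem:valley}(b) applies at $\tx_k$. It gives $s_{k+1}=s_k$. At iteration $k+1$, move the floor to $s_k$. Both moves have size $\cO(e^{cm/4})$, so Lemma~\ref{lem:steer}(b) permits them. Now $r_k=r_{k+1}=0$. By \eqref{eq:rec}, the subsequent points $\tx_j$ and $y_{j+1}$ lie on the ray $\{s=\bar s,\ t\ge T+|\bar s|\}$, along which $\nabla f$ is constant. With $n:=Qm/2$, we therefore have $C_j=0$ for $k<j<n$, and
\[
\sum_{j<n}C_j\le2(k+1)\le4Q_1m\le\alpha n/2 .
\]

\emph{Growth.} At iteration $n$, decrease $\bar s$ by $1$, so that $r_n=r_{n-1}=1$. Lemma~\ref{lem:growth} gives $S_{Qm}\ge e^{cQm}$. Moreover, $R_{Qm}\le4^n$ and $G\le4e^{cm/2}\le e^{cQm/4}$. Hence \eqref{eq:inv} holds for $Qm$.

Let $f$ be the sum of $f^0$ and all the ramps. The ramps and their gradients vanish at $y_0$, and the Lipschitz constants of their gradients sum to at most $\mu$. So the series and its gradient converge locally uniformly. The limit is convex, its gradient is Lipschitz with constant $\ell+3\mu\le M$, and it is coercive because $f\ge f^0$.

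Each ramp is inactive at the points visited before it was added. The run on $f$ is therefore the one just constructed. Lemmas~\ref{lem:valley}(c) and~\ref{lem:steer}(a) give $\|v_{k+1}\|\ge G/2$ for all $k\ge0$, where $G\ge1$ is the slope in force at iteration $k$. For $m_{i+1}\le k<m_{i+2}$, this slope is at least $e^{cm_i/2}\ge e^{ck/(2Q^2)}$. Hence there is $q>1$ with $\|v_k\|\ge q^k/4>\hat\rho$ for all $k\ge1$. \qed

\subsection{Sharpness}

\noindent{\bf Proof of Theorem \ref{thm:sharp}(b):}
Here we normalize $M=1$. Put $g_k=\nabla f(\tx_k)$, $f_k=f(\tx_k)-f_*$, $\lambda_k=1/M_k$ and $\epsilon_k=|1-\lambda_k|$, and let quantities with index $-1$ be zero. We claim that
\begin{equation}\label{eq:dom}
\lambda_k+\epsilon_k+\epsilon_{k-1}\le2 .
\end{equation}
This is clear if $\lambda_k\le1$. Otherwise, Lemma~\ref{lem:basic}(a) gives $\lambda_k\le4/3$ and $\epsilon_{k-1}\le\max\{1/3,\,1-\lambda_k/2\}$, which imply \eqref{eq:dom}.

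Smoothness and convexity give
\[
f_k-f_{k-1}\le\inner{g_k}{\tx_k-\tx_{k-1}}-\tfrac12\|g_k-g_{k-1}\|^2\quad(k\ge1),\qquad
f_k\le\inner{g_k}{\tx_k-x_*}-\tfrac12\|g_k\|^2 .
\]
Add these with weights $2A_k$ and $2a_k$, and use
\[
A_k(\tx_k-\tx_{k-1})+a_k(\tx_k-x_*)=a_k(x_k-x_*)-\lambda_{k-1}A_kg_{k-1}.
\]
For $U_k:=2A_kf_{k-1}+\|x_k-x_*\|^2$, this yields
\[
U_{k+1}-U_k\le(\lambda_k-1)A_{k+1}\|g_k\|^2+2(1-\lambda_{k-1})A_k\inner{g_k}{g_{k-1}}-A_k\|g_{k-1}\|^2 .
\]
The middle term is at most $\epsilon_{k-1}A_k(\|g_k\|^2+\|g_{k-1}\|^2)$. So by \eqref{eq:dom}, the sequence $V_k:=U_k-(1-\epsilon_{k-1})A_k\|g_{k-1}\|^2$ is nonincreasing. The descent lemma now gives
\[
2A_k(f(y_k)-f_*)\le2A_kf_{k-1}-(1-\epsilon_{k-1}^2)A_k\|g_{k-1}\|^2\le V_k\le V_0=d_0^2 .
\]
The other two inequalities follow from smoothness and Lemma~\ref{lem:basic}(b). \qed

\section{Proof of Theorem \ref{thm:typical}}\label{sec:typical}

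Normalize $\gamma M=p=1$ and write $K:=M\ge100$. We study the \emph{frozen run}, which has $M_0\ge1$, $M_k=1$ for all $k\ge1$, and no stopping test. At the end we show that it is the true run for most starting points.

Let $y_0\le-1$. Then $a_0=A_1\le1$ and $x_1=y_1=y_0+a_0\le0$. For $k\ge1$, the numbers $a_k=\sqrt{A_{k+1}}$ increase, satisfy $1\le a_k\le k+1$, and
\begin{equation}\label{eq:ball}
y_{k+1}=\tx_k+1-K(\tx_k)_+,\qquad x_{k+1}=x_k+a_k-Ka_k(\tx_k)_+ .
\end{equation}
Using $A_k=a_k^2-a_k$, we deduce that
\begin{equation}\label{eq:upper}
y_k\le1,\qquad x_k\le A_k,\qquad \tx_k\le A_k(1+a_k)/a_k^2\le a_k .
\end{equation}

Call $k$ a \emph{hit} if $\tx_k>0$. Between hits, $x_k-A_k$ is constant. If there were a last hit, then $x_k$ and its weighted averages $\tx_k$ would tend to $+\infty$, which is absurd. So the hits form an infinite sequence $2\le k_1<k_2<\cdots$. The iterates move like a bouncing ball, whose rebound speed depends on how far $\tx_k$ penetrates the wall. Some hits slow the ball down, so we need to show that the penetration depths are well spread.

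Fix $R\ge2$ and let $I_0:=[-R,-1]$. A \emph{cell of generation $n$} is the set of all $y_0\in I_0$ with prescribed values of $k_1,\dots,k_n$. Let $I$ be such a cell and $k=k_n$. On $I$, the iterates up to $x_{k+1}$ and $y_{k+1}$ are affine functions of $y_0$. Since $I$ is defined by affine inequalities, it is an interval. We disregard the countably many cells that are single points. The \emph{width} $L(I)$ is the length of the interval $\tx_k(I)$, so $L(I)\le a_k$ by \eqref{eq:upper}. The \emph{children} of $I$ are the cells of the next generation contained in $I$. The children of $I_0$ are the cells of generation $1$.

The first lemma shows that every hit is expanding. Primes denote slopes with respect to $y_0$.

\begin{lemma}\label{lem:cone}
Consider a cell with last hit $k$.
\begin{itemize}
\item[(a)] We have $0<|\tx_k'|\le3|y_k'|$ and $|x_{k+1}'|\ge(K-1)a_k|\tx_k'|$.
\item[(b)] For $j>k$, let $z_j$ be the value that $\tx_j$ takes if iterations $k+1,\dots,j-1$ use the gradient $-1$. Then $z_j'$ has the sign of $x_{k+1}'$, and $|z_j'|\ge(K-1)|\tx_k'|$.
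\end{itemize}
\end{lemma}
\begin{proof}
We show by induction that $y_j'\ne0$ and $x_j'/y_j'\ge1$. This holds for $j\le1$. If it holds for $j$, then $\tx_j'=(1-1/a_j)y_j'+x_j'/a_j$ lies between $y_j'$ and $x_j'$, and $1\le x_j'/\tx_j'\le a_j$. If $j$ is not a hit, then $y_{j+1}'=\tx_j'$ and $x_{j+1}'=x_j'$. If $j$ is a hit, then \eqref{eq:ball} gives
\[
-y_{j+1}'/\tx_j'=K-1,\qquad -x_{j+1}'/\tx_j'\ge(K-1)a_j .
\]
In both cases the property holds for $j+1$, and $|y_{j+1}'|\ge|y_j'|$. Since $\tx_k=y_k+\beta_k(y_k-y_{k-1})$ with $\beta_k=A_{k-1}/\sqrt{A_kA_{k+1}}\le1$, part (a) follows. Part (b) holds because $z_j'$ is a convex combination of $y_{k+1}'$ and $x_{k+1}'$.
\end{proof}

The next lemma shows that a strong rebound produces a wide child.

\begin{lemma}\label{lem:flight}
Let $I$ be a cell with last hit $k$, or let $I=I_0$ and $k=0$. With at most two exceptions, every child $J$ of $I$ satisfies
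\begin{equation}\label{eq:wide}
L(J)\ge\frac{|x_{k+1}|}{2\sqrt{A_{k+1}+|x_{k+1}|}}\qquad\text{for all }y_0\in J .
\end{equation}
\end{lemma}
\begin{proof}
Put $X:=x_{k+1}$ and $\Delta_j:=A_{j+1}-A_{k+1}$, and define $z_j$ as in Lemma~\ref{lem:cone}(b). As long as the gradient is $-1$, we have $x_{i+1}=X+\Delta_i$. By \eqref{eq:id}, $y_{k+1}\le1$ and the identity $2\sum_{i=k+1}^ja_i\Delta_i=\Delta_j^2+\sum_{i=k+1}^ja_i^2$,
\[
A_{j+1}z_j=A_{k+1}y_{k+1}+\sum_{i=k+1}^ja_i(X+\Delta_i)-A_{j+1}\le\Delta_j\Big(X-1+\frac{\Delta_j+a_j}2\Big).
\]
Therefore
\begin{equation}\label{eq:return}
z_j\ge0\quad\Longrightarrow\quad 2X+\Delta_j+a_j\ge2 .
\end{equation}

Extend $X$ and the $z_j$ affinely to $\R$. Their slopes have a common sign, by Lemma~\ref{lem:cone}(b) or, for $I_0$, because they all equal $1$. Orient the line so that these functions increase. The sets
\[
J_j:=\{z_j>0,\ z_i\le0\text{ for }k<i<j\}
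\]
are disjoint intervals, and the children of $I$ are the sets $I\cap J_j$. At most two of the $J_j$ meet $I$ without being contained in it. These give the exceptions.

Any other child has the form $J=J_j=(\omega_-,\omega_+]$, where $z_j(\omega_-)=0$ and $z_i(\omega_+)=0$ for some $k<i<j$. At $\omega_+$ we have $y_{i+1}=1\ge y_i$. So $x_{i+1}\ge1$ by \eqref{eq:id}, and $\tx_{i+1}\ge1$. It follows that $i=j-1$ and $L(J)=z_j(\omega_+)\ge1$. Using $y_j=1$ at $\omega_+$, we get
\[
Y:=a_jL(J)=X(\omega_+)+\Delta_j-1,\qquad Y\ge a_j .
\]
Applying \eqref{eq:return} with index $j-1$ at $\omega_+$ gives $2X(\omega_+)+\Delta_j\ge2$, that is, $\Delta_j\le2Y$. At any point of $J$ we have $X\le X(\omega_+)\le Y$, and \eqref{eq:return} gives $-X\le X+\Delta_j+a_j-2\le2Y$. Hence $Y\ge|X|/2$ on $J$. Finally,
\[
L(J)=\frac{Y}{\sqrt{A_{k+1}+\Delta_j}}\ge\frac{Y}{\sqrt{A_{k+1}+2Y}},
\]
and the right-hand side increases with $Y$.
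\end{proof}

We now show that narrow cells become geometrically rare. Let $Z_n:=\sum_I|I|\,L(I)^{-1/2}$, where the sum runs over the cells of generation $n$.

\begin{lemma}\label{lem:Z}
We have $Z_1=\cO(R^{3/4})$ and $Z_{n+1}\le0.97Z_n$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $\psi(u):=|u|^{-1/2}(1+2|u|)^{1/4}$. This function is even and decreases in $|u|$.

The exceptional children of $I_0$ have $L(J)=|J|$, so they contribute at most $\sqrt{2R}$ to $Z_1$. By \eqref{eq:wide} and $A_1\le1$, the others contribute at most $\int_{I_0}\psi((y_0+a_0)/2)\,dy_0=\cO(R^{3/4})$.

Now let $I$ be a cell with last hit $k$ and width $L$. By Lemma~\ref{lem:cone}(b), every child has $L(J)\ge99L|J|/|I|$. So the exceptional children contribute at most
\[
\sqrt{2/99}\;|I|L^{-1/2}\le0.143\,|I|L^{-1/2}.
\]
For the other children, put $u:=x_{k+1}/(2a_kL)$. Since $A_{k+1}=a_k^2$ and $L\le a_k$, inequality \eqref{eq:wide} gives $L(J)^{-1/2}\le L^{-1/2}\psi(u)$ on $J$. By Lemma~\ref{lem:cone}(a), $u$ maps $I$ affinely onto an interval of length at least $2U$, where $U:=99/4$. The mean of $\psi$ over such an interval is at most
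\[
\frac1U\int_0^Uu^{-1/2}(1+2u)^{1/4}\,du\le\frac2{\sqrt U}\Big(1+\frac{2U}3\Big)^{1/4}\le0.823 .
\]
Here we used Jensen's inequality for the density $1/(2\sqrt{Uu})$ on $[0,U]$, whose mean is $U/3$. Thus all children of $I$ together contribute at most $0.966\,|I|L^{-1/2}$ to $Z_{n+1}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:typical}:}
Put
\begin{equation}\label{eq:Lambda}
\Lambda_n:=\frac{200}{\alpha}\,1.02^n\ge\frac{4n}\alpha .
\end{equation}
Let $E$ consist of $(-1,0]$ and all $y_0\le-1$ whose frozen run has $\tx_{k_n}\le\Lambda_n$ or $y_{k_n}>0$ for some $n$. In a cell of generation $n$ and width $L$, the first event occupies a fraction at most $\Lambda_n/L$. By $y_{k_n}\le1$ and Lemma~\ref{lem:cone}(a), the second occupies a fraction at most $3/L$. Their union occupies a fraction at most $\min\{1,2\Lambda_n/L\}\le\sqrt{2\Lambda_n/L}$. Since $0.97\sqrt{1.02}<1$, Lemma~\ref{lem:Z} gives
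\[
|E\cap[-R,0]|\le1+\sum_{n\ge1}\sqrt{2\Lambda_n}\,Z_n=\cO(R^{3/4}).
\]

Let $y_0\in(-\infty,0]\setminus E$. We claim that $y_k\le0$ for all $k$. If $k$ were the first index with $y_k>0$, then $x_k>0$ by \eqref{eq:id}. So $k$ would be a hit with $y_k>0$, contrary to $y_0\notin E$. It follows that $v_k=-1$ for all $k\ge1$, and that $C_k=0$ unless $k$ is a hit.

At a hit we have $\tx_k\ge1$, so ${\cal L}(y_{k+1};\tx_k)=K\tx_k/(K\tx_k-1)\le2$. Convexity gives ${\cal C}\le2{\cal L}$, and hence $C_k\le4$. By \eqref{eq:upper},
\[
k_n+1\ge a_{k_n}\ge\tx_{k_n}>\Lambda_n .
\]
Thus there are only $\cO(\log k)$ hits up to $k$. Moreover, for $k_n\le k<k_{n+1}$, \eqref{eq:Lambda} gives $\sum_{j\le k}C_j\le4n\le\alpha(k+1)$. Rule \eqref{eq:M} therefore always returns $M_{k+1}=1$. By induction, the frozen run is the true run. This proves (b). It also proves (a), because $f(y_{k_n+1})=(K-1)\tx_{k_n}-1\to\infty$.

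Finally, $x_k\le A_k\le k^2$, and $x_k$ can decrease only at a hit. At a hit $k$ we have $x_k>0$, so $x_{k+1}\ge-Ka_k\tx_k\ge-K(k+1)^2$. Hence $|x_k|\le\max\{|y_0|,Kk^2\}$, which is (c) after rescaling. \qed

\section{Concluding remarks}\label{sec:conclusion}

On a bounded domain, a bad iteration of AC-ACG adds a bounded amount to the potential function, and \cite{LM} can afford $k/3$ of them. Without a bounded domain, a bad iteration can multiply the potential. For $\gamma\le1/100$, logarithmically many such iterations already prevent termination. For unconstrained convex problems, the method is safe exactly when $\gamma\ge3/4$, whatever the value of $\alpha\in(0,1]$.

Three questions remain. First, Theorem~\ref{thm:sharp}(b) assumes $h=0$, and the threshold for convex $f$ and general $h$ may be larger than $3/4$. Second, we have not optimized the constant $1/100$ in Theorem~\ref{thm:typical}. Third, our examples are not strongly convex, and we do not know whether the same threshold holds for strongly convex functions.

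\appendix
\section{Proof of Proposition \ref{prop:log}}

The argument uses rule \eqref{eq:M} only through the bounds $\gamma M\le M_k\le M/\alpha$. Normalize $\gamma M=1$, and put
\[
g_k:=\nabla f(\tx_k),\qquad \eta_k:=A_k(f(y_k)-f_*)+\tfrac12\|x_k-x_*\|^2,\qquad \bar\eta_k:=\max_{j\le k}\eta_j .
\]
Convexity and the definition of $C_k$ give
\begin{gather*}
A_{k+1}(f(\tx_k)-f_*)\le A_k(f(y_k)-f_*)+a_k\inner{g_k}{x_k-x_*},\\
f(y_{k+1})\le f(\tx_k)-\frac{2M_k-C_k}{2M_k^2}\|g_k\|^2 .
\end{gather*}
As in \cite[Lemma 4.2]{LM}, these combine with \eqref{eq:id} to yield
\[
\eta_{k+1}\le\eta_k+\frac{C_k-M_k}{2M_k^2}A_{k+1}\|g_k\|^2 .
\]
So $\bar\eta_{k+1}=\bar\eta_k$ unless iteration $k$ is bad.

Let $k\ge1$. Since $y_k$ is a convex combination of $x_0,\dots,x_k$, we have $\|x_k-y_k\|^2\le8\bar\eta_k$. Also,
\[
\|\tx_k-y_k\|^2=\frac{\|x_k-y_k\|^2}{M_kA_{k+1}},\qquad \|\nabla f(y_k)\|^2\le\frac{2M\eta_k}{A_k}.
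\]
Together with $\|g_k\|\le\|\nabla f(y_k)\|+M\|\tx_k-y_k\|$ and $A_{k+1}=\cO(A_k)$, this gives $A_{k+1}\|g_k\|^2=\cO(\bar\eta_k)$. Hence a bad iteration multiplies $\bar\eta_k$ by at most a constant $\Gamma=\Gamma(\alpha,\gamma)>1$.

If $N_k$ of the first $k$ iterations are bad and the method has not stopped, then
\[
\hat\rho^2<\|v_k\|^2\le\frac{2M\bar\eta_1\Gamma^{N_k}}{A_k}\le\frac{8M^2\bar\eta_1\Gamma^{N_k}}{\alpha k^2}.
\]
Therefore $\liminf_kN_k/\log k\ge2/\log\Gamma>0$. \qed

\end{document}
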